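# A Short Proof of Consistency for Nonparametric Calibration of q-Vectors in Cognitive Diagnosis

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A short, self-contained proof is given of the theorem of Lim and Drasgow (2017) that the minimum Hamming distance estimator of a new item's q-vector is consistent. One elementary inequality is applied twice, first across items and then across examinees. The setting is theirs: a fixed number of attributes, independent examinees, locally independent responses, slipping and guessing probabilities uniformly below one half, positive proportions of all attribute patterns, and a bank in which a fixed fraction of the items separates any two patterns. Their tacit requirement that the new item's ideal response is not identically zero is made explicit and shown to be necessary. Their condition linking test length to sample size is not needed.

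**KEYWORDS**
Cognitive diagnosis; consistency; Hamming distance; online calibration

## Introduction

Cognitive diagnosis describes an examinee by the skills, or attributes, that he or she has mastered. The link between $J$ test items and $K$ attributes is recorded in the binary Q-matrix (Tatsuoka, 1983), whose rows are called q-vectors. When an item is added to an established bank, its q-vector can be estimated from the responses of $I$ examinees who have also taken items from the bank.

Chiu and Douglas (2013) classified each examinee by finding the ideal response pattern nearest to the observed one. Wang and Douglas (2015) proved this classifier consistent. They also showed that an entire sample is classified without error, with probability tending to one, if the test length grows quickly enough relative to the sample size. Chiu and Köhn (2019) and Ma, de la Torre, and Xu (2023) extended the theory to more general classifiers. These results concern examinees, and take the Q-matrix as known.

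Lim and Drasgow (2017) used the estimated attribute patterns to calibrate a new item by a second minimization of Hamming distance. Their main result, Theorem 2, is the consistency of this estimator. The proof bounds a gap between expected distances, applies Hoeffding's inequality, imports the whole-sample theorem of Wang and Douglas, and conditions on the event that nobody is misclassified. That event is the reason for their assumption that $Ie^{-2J\varepsilon^2}\to0$ for every $\varepsilon>0$. I know of no other proof of their theorem.

Later studies have worked with the proportion of misclassified examinees. Gu and Xu (2023) bounded this proportion, and the proportion of incorrect q-vectors, for joint maximum likelihood estimation. Cui, Liu, and Xu (2025) bounded the error in nonparametric item parameter estimates by a sampling term plus a classification term. These studies treat different estimators under growth conditions of their own, but the same division of the error is used here.

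The purpose of this article is to prove the theorem of Lim and Drasgow from a mean, a variance, and Markov's inequality. The true q-vector leads each competitor by a margin proportional to $I$, and a misclassified examinee reduces that margin by at most 2. It is therefore enough that each examinee, taken alone, is unlikely to be misclassified. Comparing the truth with one competitor at a time follows Wang and Douglas and Lim and Drasgow, and the moment calculation is the classical one behind the weak law of large numbers. The contribution is to combine them so that a single inequality handles both stages.

The models are reviewed first, followed by the estimator, an example, and a discussion. Appendix A contains the assumptions and the complete proof.

## Cognitive diagnosis models

Let $K$ be fixed, and let $\alpha_i\in\{0,1\}^K$ be the attribute pattern of examinee $i=1,\dots,I$. An item's ideal response is a function from $\{0,1\}^K$ to $\{0,1\}$. For each nonzero candidate q-vector $c\in\{0,1\}^K$, Lim and Drasgow consider three such functions. Write $c\cdot a=\sum_k c_ka_k$ and $|c|=\sum_k c_k$.

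### *Noncompensatory rules*

The conjunctive rule asks for every attribute in $c$, and the disjunctive rule asks for at least one. With $0^0=1$,

$$
f_{c,1}(a)=\prod_{k=1}^K a_k^{c_k},\qquad f_{c,2}(a)=1-\prod_{k=1}^K(1-a_k)^{c_k}. \tag{1}
$$

### *Compensatory rule*

The third rule is

$$
f_{c,3}(a)=\operatorname{round}(c\cdot a/K). \tag{2}
$$

All three are threshold rules. That is, for some integer $r\ge1$,

$$
f_{c,t}(a)=1\quad\text{if and only if}\quad c\cdot a\ge r. \tag{3}
$$

Here $r=|c|$ for $t=1$ and $r=1$ for $t=2$. For $t=3$, $r=\lceil K/2\rceil$ if one half is rounded up, and $r=\lfloor K/2\rfloor+1$ if it is rounded down. Either convention may be used.

## Calibration of a new item

Let $y_{ij}$ be the binary response of examinee $i$ to assessment item $j=1,\dots,J$, whose ideal response function $\eta_j$ is known. Let $z_i$ be the same examinee's response to the new item. The new item has an unknown q-vector $q\ne0$, and its ideal response function $f$ is one of $f_{q,1},f_{q,2},f_{q,3}$. Which one is also unknown.

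### *The q-vector estimator*

Each examinee is first classified from the assessment items:

$$
\hat\alpha_i\in\arg\min_{b\in\{0,1\}^K}\sum_{j=1}^J|y_{ij}-\eta_j(b)|. \tag{4}
$$

The q-vector and the rule are then chosen together:

$$
(\hat q,\hat t)\in\arg\min_{c\ne0,\;t\in\{1,2,3\}}\hat D(f_{c,t}),\qquad \hat D(g)=\sum_{i=1}^I|z_i-g(\hat\alpha_i)|. \tag{5}
$$

Ties may be broken in any way. Under the assumptions in Appendix A, Theorem 2 shows that $P(\hat q\ne q)=O(I^{-1/2}+J^{-1/2})$.

### *An illustrative example*

Let $K=3$ and $q=(1,1,0)$. Under the disjunctive rule, the minimal attribute sets giving an ideal response of 1 are $\{1\}$ and $\{2\}$. Under either of the other rules, the only minimal set is $\{1,2\}$. In each case the union of the minimal sets recovers $q$, without knowledge of the rule.

Now let $q=(1,0,0)$ under the compensatory rule. Because $1/3$ rounds to 0, the ideal response is 0 for everyone, just as it is for $(0,1,0)$. More generally, if $f_{q,t}\equiv0$, then $t=3$ and $K\ge r>|q|\ge1$. All $K\ge2$ unit vectors then give the zero function too, so the same distribution of data belongs to at least two q-vectors, and no estimator is consistent for both. Any consistency theorem must therefore exclude $f\equiv0$. Lim and Drasgow do so tacitly, since their Assumption A3 conditions on an ideal response of 1.

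## Discussion

The argument in Appendix A uses no exponential inequality, no theorem on classifying the whole sample, and no conditioning on the success of the first stage. These are replaced by Proposition 2, from which the required classification bound also follows directly. The only other ingredient is that distinct q-vectors have distinct ideal responses. The original proof asserts this, and Proposition 1 proves it for ideal responses that are not identically zero.

The shorter argument also gives more. Sample size and test length may increase at unrelated rates, and (4) may be replaced by any classifier whose average error probability tends to zero. If examinees' complete records are independent and are classified separately, a sufficiently long test of fixed length is enough.

The error bounds obtained here are polynomial, whereas the intermediate bounds in the original proof are exponential. This has no bearing on the consistency theorem, but the bounds are too conservative for choosing a test length in practice.

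## Appendix A
## Asymptotic consistency of the q-vector estimator

The assumptions keep the numbering of Lim and Drasgow (2017). Their A5, the growth condition, is omitted. The constants $\delta,\pi,\lambda>0$ do not depend on $I$ or $J$.

**A1.** Given $\alpha_i$, the responses $y_{i1},\dots,y_{iJ}$ are independent.

**A2.** The pairs $(\alpha_i,z_i)$, $i=1,\dots,I$, are independent.

**A3.** The function $f$ is not identically zero, and for all $i$ and $j$,

$$
P(y_{ij}\ne\eta_j(\alpha_i)\mid\alpha_i)\le\tfrac12-\delta,\qquad P(z_i\ne f(\alpha_i)\mid\alpha_i)\le\tfrac12-\delta .
$$

**A4.** Every pattern $a$ satisfies $\sum_{i=1}^I P(\alpha_i=a)\ge\pi I$.

**A6.** For any patterns $a\ne b$, at least $\lambda J$ assessment items have $\eta_j(a)\ne\eta_j(b)$.

A4 and A6 need only hold for large $I$ and $J$, and the bounds below apply whenever they do. For a random sample, $\pi$ is the smallest population proportion. Nonrandom patterns are also covered. The original A2 and A3 leave the role of $\alpha_i$ implicit. They are written here in the sense in which the original proof uses them, and the closing remark shows that this reading is needed. The part of the original A2 that concerns assessment items is not used.

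Two propositions come first. One shows that the ideal response identifies the q-vector.

**Proposition 1.** *If $f_{c,t}=f_{q,s}$ and this function is not identically zero, then $c=q$.*

*Proof.* Regard binary vectors as sets of attributes. Since $f_{c,t}$ is not identically zero, its threshold in (3) satisfies $1\le r\le|c|$. The minimal sets on which it equals 1 are the $r$-element subsets of $c$, and their union is $c$. By the same reasoning, that union is $q$. □

The other bounds the probability that a wrong ideal response vector $v$ fits the data $x$ as well as the true vector $u$, even when $v$ is granted an allowance $M$.

**Proposition 2.** *Let $(x_l,u_l,v_l)$, $l=1,\dots,n$, be independent triples of binary variables such that, for some $\delta,\gamma>0$,*

$$
P(x_l\ne u_l\mid u_l,v_l)\le\tfrac12-\delta\ \text{ for all } l,\qquad \sum_{l=1}^nP(u_l\ne v_l)\ge\gamma n .
$$

*Let $S=\sum_l(|x_l-v_l|-|x_l-u_l|)$. Then for any random variable $M\ge0$, which may depend on the triples,*

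$$
P(S\le M)\le\frac{\sqrt n+E[M]}{2\delta\gamma n}.
$$

*Proof.* The $l$th term of $S$ is 0 if $u_l=v_l$. Otherwise it is $+1$ if $x_l=u_l$ and $-1$ if not. Hence $E[S]\ge2\delta\gamma n$. The terms are independent and lie in $[-1,1]$, so $E|S-E[S]|\le\sqrt{\operatorname{Var}S}\le\sqrt n$. If $S\le M$, then

$$
|S-E[S]|+M\ge E[S]\ge2\delta\gamma n .
$$

Markov's inequality, applied to the left side, gives the result. □

Applied across items, Proposition 2 bounds the classification error for one examinee.

**Theorem 1.** *Under A1, A3, and A6, every examinee $i$ satisfies*

$$
P(\hat\alpha_i\ne\alpha_i)\le\frac{2^K}{2\delta\lambda\sqrt J}.
$$

*Proof.* Condition on $\alpha_i=a$. For $b\ne a$, apply Proposition 2 to the triples $(y_{ij},\eta_j(a),\eta_j(b))$, with $n=J$, $\gamma=\lambda$, and $M=0$. Pattern $b$ can be selected in (4) only if $S\le0$, which has probability at most $1/(2\delta\lambda\sqrt J)$. Sum over $b$ and average over $a$. □

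Applied across examinees, it gives the main theorem.

**Theorem 2.** *Under A1–A4 and A6,*

$$
P(\hat q\ne q)\le\frac{3\cdot2^K}{2\delta\pi}\left(\frac1{\sqrt I}+\frac{2^K}{\delta\lambda\sqrt J}\right).
$$

*In particular, $P(\hat q=q)\to1$ as $I,J\to\infty$, at any relative rate.*

*Proof.* Let $N$ be the number of examinees with $\hat\alpha_i\ne\alpha_i$. Fix a candidate function $g=f_{c,t}$ different from $f$, and put

$$
S_g=\sum_{i=1}^I\bigl(|z_i-g(\alpha_i)|-|z_i-f(\alpha_i)|\bigr).
$$

Replacing the estimated patterns by the true ones changes each distance in (5) by at most $N$, so

$$
\hat D(g)-\hat D(f)\ge S_g-2N. \tag{6}
$$

Thus $g$ can be selected only if $S_g\le2N$. Since $g$ and $f$ differ on some pattern, A2–A4 allow Proposition 2 to be applied to the triples $(z_i,f(\alpha_i),g(\alpha_i))$, with $n=I$, $\gamma=\pi$, and $M=2N$.

If $\hat q\ne q$, the selected function differs from $f$ by Proposition 1. There are fewer than $3\cdot2^K$ candidates, and therefore

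$$
P(\hat q\ne q)\le\sum_{g\ne f}P(S_g\le2N)\le\frac{3\cdot2^K}{2\delta\pi}\left(\frac1{\sqrt I}+\frac{2E[N]}{I}\right). \tag{7}
$$

Finally, Theorem 1 gives $2E[N]/I\le2^K/(\delta\lambda\sqrt J)$. □

This completes the proof of the theorem of Lim and Drasgow. Inequality (7) does not depend on how the $\hat\alpha_i$ were obtained, so under A2–A4 any classifier with $E[N]/I\to0$ yields consistency.

Lim and Drasgow also suggested, from their simulations, that consistency might survive a limited rate of misclassification. An additional independence assumption gives a result of this kind.

**Corollary.** *Assume A2–A4. Let the $\hat\alpha_i$ come from any classifier for which the pairs $(\hat\alpha_i,z_i)$ are independent and $E[N]/I\le\varepsilon<\delta\pi$. Then*

$$
P(\hat q\ne q)\le\frac{3\cdot2^K}{4I(\delta\pi-\varepsilon)^2}.
$$

*In particular, under A1–A4, A6, and this independence assumption, classifier (4) yields consistency as $I\to\infty$ for any fixed $J>4^{K-1}/(\delta^4\lambda^2\pi^2)$.*

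*Proof.* For a candidate $g\ne f$, the difference $\hat D(g)-\hat D(f)$ is a sum of $I$ independent terms in $[-1,1]$, so its variance is at most $I$. By (6) and the bound $E[S_g]\ge2\delta\pi I$ from the proof of Proposition 2, its mean is at least $2I(\delta\pi-\varepsilon)$. Apply Chebyshev's inequality and sum over $g$. For the last statement, the condition on $J$ makes the bound in Theorem 1 smaller than $\delta\pi$. □

**Remark on A2 and A3.** Neither assumption can be read without reference to $\alpha_i$. To see this, let $K=2$, use the conjunctive rule, and let the patterns be independent and uniform.

For A3, suppose $P(z_i=1\mid\alpha_i)=.1+.8\alpha_{i1}$. The success probabilities given ideal responses 1 and 0 are $.9$ and $.1$ if $q=(1,0)$, and $.9$ and $11/30$ if $q=(1,1)$. Bounds on these averages alone would admit both q-vectors for the same data.

For A2, let a single independent coin set $z_i=\alpha_{i1}$ for all $i$ with probability $.9$, and $z_i=\alpha_{i2}$ for all $i$ otherwise. The $z_i$ by themselves are independent, and A3 holds for the new item with $q=(1,0)$. Yet with probability $.1$ the data are exactly those of a noiseless item with $q=(0,1)$. In neither example can an estimator be consistent for both q-vectors.
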